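\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx,enumitem,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\dist}{\operatorname{dist}}
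\newcommand{\Gph}{\operatorname{Gph}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\weak}{\rightharpoonup}

\title{\textbf{A Weak-to-Strong Convergence Principle without Fej\'er Monotonicity for Variational Inequalities in Hilbert Spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider classes of solvable monotone variational inequalities or inclusions
in separable Hilbert spaces, with an arbitrary oracle, that are closed under
adding two free real variables and a smooth convex term. Suppose that some
method for such a class has bounded iterates whose weak cluster points are
solutions, or merely ends up within a fixed distance of the solution set. We
prove that some method then converges strongly to the solution nearest to any
prescribed point. Nothing is assumed about how the given method works. For
random methods, a success probability asymptotically above $1/2$ yields almost
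sure convergence. If the oracle permits a suitable approximation of
Tikhonov-regularised solutions, then bounded iterates with just one weak cluster
point in the solution set suffice, whereas convergence along a subsequence is
always attainable. The threshold $1/2$ is optimal, and so is the number of added
variables for the fixed-distance guarantee. As an application, we determine
which constraint qualification is necessary and sufficient for any of these
guarantees to be attained by a deterministic projection-free method that
tolerates small oracle errors. This last result concerns operators bounded on
bounded sets, and families of constraints with a compactness property and, in
infinite dimensions, orthogonal invariance. No convergence rate is obtained.
\end{abstract}

\section{Introduction}

Methods for monotone problems come with convergence statements of very
different strengths. Our model problem is the variational inequality
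\begin{equation}\label{eq:VIP}
 \text{find } x^*\in C \text{ and } u^*\in T(x^*) \text{ with }
 \ip{u^*}{x-x^*}\ge0\quad\forall x\in C,
\end{equation}
in a separable real Hilbert space $\Hi$. Here $T$ is maximal monotone and
$C=\{x:c(x)\le0\}$ for a continuous convex function $c$. More generally, we
consider inclusions $0\in A(x)$ with $A$ maximal monotone; \eqref{eq:VIP} is the
case $A=T+N_C$. The solution set $S^*$ is always assumed nonempty.

The following guarantees for a sequence of iterates $(x^k)$ will be compared.
\begin{enumerate}[leftmargin=3em]
\item[(N)] $x^k\to P_{S^*}(x^0)$ strongly, for any prescribed anchor $x^0$.
\item[(W)] $(x^k)$ is bounded and all its weak cluster points lie in $S^*$.
\item[(D)] $\limsup_k\dist(x^k,S^*)\le K$, with $K<\infty$ independent of the
problem.
\item[(P)] $\liminf_k\mathbb P\bigl(\dist(x^k,S^*)\le K\bigr)>1/2$, with such a
$K$.
\item[(B)] $\dist(0,S^*)\le\sup_k\norm{x^k}<\infty$.
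\end{enumerate}
Weak convergence to a solution implies (W). Property (B) holds whenever the
iterates are bounded and at least one weak cluster point is a solution.

For an individual method, these properties are far from equivalent. Even the
proximal point algorithm need not converge strongly \cite{Guler}. Strong
convergence is usually obtained through Haugazeau's anchoring
\cite{Haugazeau,SolodovSvaiter}, Halpern's iteration \cite{Halpern}, or Tikhonov
regularisation \cite{Browder,Bruck}. The closest predecessor of this paper is
the weak-to-strong principle of Bauschke and Combettes \cite{BC2001}. It turns a
Fej\'er-monotone method into one with property (N), using half-spaces that are
known to contain $S^*$. Each of these devices needs structure: valid cuts, a
nonexpansive map, or regularised problems solved to a controlled accuracy.

That structure may be missing when $P_C$ is unavailable. Relaxed-projection
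methods \cite{Fukushima,BI2012,BD2016} evaluate $T$ at infeasible points, and
the last two of these papers obtain weak convergence of averages.
D\'iaz Mill\'an \cite{DM} observes that a Minty cut taken at an infeasible
point can remove the solution, however small the infeasibility. His method FSPA
attains (N), extending the construction of \cite{BI2009}, by assuming a Slater
point and an oracle that nearly evaluates the Minty gap. This raises a question
that concerns problems more than any particular method. Does strong convergence
to the nearest solution require more information, or more regularity, than the
weaker guarantees?

We prove that it does not, for every class of problems that is \emph{stable},
meaning that it is closed under adding two free real variables and an explicit
smooth convex term.
\begin{itemize}
\item On a stable class, with any oracle, a method with property (W), (D) or (P)
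can be converted into one with property (N), almost surely in the random case
(Theorem~\ref{thm:main}). The conversion reads only one real coordinate of the
iterates of the given method.
\item If regularised solutions can be approximated in the sense of
Assumption~\ref{ass:reg}, then (B) suffices as well. Under that assumption, one
can always arrange that all weak cluster points are solutions and that the
nearest solution is a strong cluster point (Theorem~\ref{thm:free}). Thus
boundedness of the iterates is the dividing line.
\item For \eqref{eq:VIP}, with $T$ and $c$ bounded on bounded sets and given by
an inexact first-order oracle, the principle identifies what can replace the
Slater condition. For families of constraints satisfying
Assumption~\ref{ass:family}, a deterministic method with any of (B), (W), (D) or
(N) exists exactly when a condition of Attouch--Czarnecki type holds. An
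explicit subgradient scheme then attains (N) (Theorem~\ref{thm:cq}).
\end{itemize}

The main device is a convex switch. For each ball $B$ we build a test problem in
which one coordinate of every solution equals $0$ if $B$ meets $S^*$, and equals
a prescribed large number otherwise. Even a crude solver therefore eventually
reports whether $B$ meets $S^*$. These reports determine $P_{S^*}(x^0)$ in norm.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:alg} constructs the
switch and states the conversion, which is analysed in Section~\ref{sec:conv}.
Section~\ref{sec:pf} treats projection-free methods, and Section~\ref{sec:limits}
shows that the hypotheses are needed. Section~\ref{sec:pos} compares the results
with earlier work.

\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are real, separable and nonzero, and $B[z,r]$ is the closed
ball. We refer to \cite{BCbook} for the standard facts used below. If $A$ is
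maximal monotone, then
\begin{equation}\label{eq:minty}
 S^*=\zer A=\{x:\ip{w}{x-z}\le0\ \ \forall(z,w)\in\Gph A\}.
\end{equation}
For an anchor $x^0$ and $\gamma>0$ we write
\[
 \bar x=P_{S^*}(x^0),\qquad \rho=\norm{\bar x-x^0},\qquad
 x_\gamma=(I+\gamma A)^{-1}x^0 .
\]

\begin{lemma}\label{lem:basic}
The function $\gamma\mapsto\norm{x_\gamma-x^0}$ is nondecreasing, and
\begin{align}
 \norm{z-\bar x}^2&\le\norm{z-x^0}^2-\rho^2\qquad\forall z\in S^*,\label{eq:outer}\\
 \norm{x_\gamma-\bar x}^2&\le\rho^2-\norm{x_\gamma-x^0}^2.\label{eq:inner}
\end{align}
\end{lemma}

\begin{proof}
Expand $\ip{x^0-\bar x}{z-\bar x}\le0$ and
$\ip{x^0-x_\gamma}{x_\gamma-\bar x}\ge0$ to obtain the two inequalities. For
$\gamma<\gamma'$, put $t=\norm{x_\gamma-x^0}$ and $t'=\norm{x_{\gamma'}-x^0}$.
Monotonicity and Cauchy--Schwarz give $(t-t')(t/\gamma-t'/\gamma')\le0$, which
excludes $t>t'$.
\end{proof}

The Moreau envelope $h(\xi)=\min_\zeta\{f(\zeta)+\frac12\norm{\xi-\zeta}^2\}$ of
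a proper lower semicontinuous convex function $f$ is convex and has a
$1$-Lipschitz gradient. Moreover,
\begin{equation}\label{eq:moreau}
 \nabla h(\xi)=\omega\iff\omega\in\partial f(\xi-\omega).
\end{equation}

\begin{definition}\label{def:method}
A \emph{problem} is a maximal monotone operator $A$ with $S^*\ne\emptyset$,
together with an oracle. No restriction is placed on what the oracle returns. A
\emph{method} knows the space and the anchor. In each iteration it makes a
finite, positive number of oracle calls and outputs a point. It has a guarantee
on a class if the guarantee holds for every problem in the class and all
admissible oracle answers.

In the \emph{random setting}, methods may use random numbers, and each answer is
drawn independently from a law that depends on the problem and the query. The
guarantees (N), (W), (D) and (B) are then required almost surely.
\end{definition}

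\section{Algorithm and standing assumptions}\label{sec:alg}

Fix $\kappa\ge1$ and a closed ball $B\subset\Hi$, possibly of radius zero. On
$\Hi\times\R^2$ define
\begin{equation}\label{eq:switch}
 f_B(x,a,b)=\max\left\{\frac{\kappa\,\dist(x,B)^2}{\kappa+b},\ \frac{b^2}{a}\right\}
 \qquad\text{for } a\ge0,\ 0\le b\le\kappa,
\end{equation}
and $f_B=+\infty$ elsewhere. Here $0/0=0$, and $b^2/0=+\infty$ for $b>0$. The
quadratic-over-linear function is convex and lower semicontinuous, and hence so
is $f_B$. Let $h_B$ be its Moreau envelope. The \emph{test problem} for $B$ has
the maximal monotone operator
\begin{equation}\label{eq:test}
 A_B(x,a,b)=\bigl(A(x)\times\{(0,0)\}\bigr)+\nabla h_B(x,a,b).
\end{equation}
The function $h_B$ does not depend on $A$. Evaluating it or its gradient
amounts to a convex problem in three real variables.

\begin{lemma}\label{lem:switch}
The operator $A_B$ has a zero, and the following statements hold.
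\begin{enumerate}[label=\textup{(\alph*)}]
\item If $S^*\cap B\ne\emptyset$, then every zero of $A_B$ has $b=0$.
\item If $S^*\cap B=\emptyset$, then every zero of $A_B$ has $b=\kappa$.
\item Let $B=B[x^0,r]$ with $r<\rho$, and let $M\ge\max\{1,\dist(0,\zer A_B)\}$.
Then $\norm{x_\gamma-x^0}\ge r+1/M$ for all $\gamma\ge2+2rM$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $p\in\Hi$, the minimum of $f_B(p,\cdot,\cdot)$ is
$\frac12\dist(p,B)^2$. Its set of minimisers is
\begin{equation}\label{eq:argmin}
 \{b=0,\ a\ge0\}\ \text{ if } p\in B,\qquad
 \{b=\kappa,\ a\ge2\kappa^2/\dist(p,B)^2\}\ \text{ if } p\notin B.
\end{equation}
By \eqref{eq:moreau}, $(x,a,b)$ is a zero of $A_B$ exactly when
$(\omega,0,0)\in\partial f_B(p,a,b)$ for some $\omega\in-A(x)$, where
$p=x-\omega$. This inclusion says that $(a,b)$ minimises $f_B(p,\cdot,\cdot)$
and that $\omega$ is the gradient $p-P_Bp$ of $\frac12\dist(\cdot,B)^2$ at $p$.
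The latter equation is equivalent to $\omega=\frac12(x-P_Bx)$. Hence the zeros
of $A_B$ are the triples such that
\begin{equation}\label{eq:reduced}
 0\in A(x)+\tfrac12(x-P_Bx)
\end{equation}
and $(a,b)$ belongs to the set \eqref{eq:argmin} for $p=\frac12(x+P_Bx)$. Note
that $\dist(p,B)=\delta/2$, where $\delta=\dist(x,B)$.

The nonexpansive map $P_B(I+2A)^{-1}$ has a fixed point $y\in B$, by the
Browder--G\"ohde--Kirk theorem. Then $x=(I+2A)^{-1}y$ solves \eqref{eq:reduced},
so $A_B$ has a zero.

Let $x^*\in S^*\cap B$. Monotonicity and \eqref{eq:reduced} give
$0\ge\ip{x-P_Bx}{x-x^*}\ge\delta^2$. Thus $\delta=0$, which proves (a). A
solution of \eqref{eq:reduced} that lies in $B$ belongs to $S^*$. So if
$S^*\cap B=\emptyset$, then $\delta>0$, $b=\kappa$ and
$a\ge8\kappa^2/\delta^2$. This proves (b).

For (c), take the zero of least norm. It has $a\le M$, so
$\delta\ge\sqrt{8/M}\ge1/M$. Since $x-P_Bx=\frac{\delta}{r+\delta}(x-x^0)$,
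inclusion \eqref{eq:reduced} says that $x=x_{\gamma'}$ with
$\gamma'=2+2r/\delta\le2+2rM$. Finally, $\norm{x-x^0}=r+\delta$, and
Lemma~\ref{lem:basic} applies.
\end{proof}

\begin{assumption}\label{ass:stable}
The class $\cP$ is \emph{stable}. That is, with each problem $A$ it contains the
test problems $A_B$, for all $B$ and $\kappa$. Moreover, any number of runs of a
method on these problems can be simulated side by side with the oracle of $A$,
independently in the random setting.
\end{assumption}

\begin{remark}
A class is stable if it admits free variables and allows a known smooth convex
gradient to be added to a directly evaluated part of the operator. Examples are
variational inequalities over a prescribed family of sets, smooth convex
programmes over such a family, and splitting problems with a Lipschitz or
cocoercive summand, in each case with free variables allowed.
\end{remark}

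The second assumption is needed only where it is mentioned explicitly.

\begin{assumption}\label{ass:reg}
For every anchor and all integers $1\le\gamma\le k$, finitely many oracle calls
produce a point $y^k_\gamma$ with the following property. For every
$(z,w)\in\Gph A$ there are numbers $\varepsilon_k\to0$ such that, for all large
$k$ and all $\gamma\le k$,
\begin{equation}\label{eq:reg}
 \ip{w+\gamma^{-1}(y^k_\gamma-x^0)}{y^k_\gamma-z}
 \le\varepsilon_k\bigl(1+\|y^k_\gamma-z\|\bigr).
\end{equation}
\end{assumption}

The numbers $\varepsilon_k$ depend on $(z,w)$ and are not known to the method.
For $\gamma>k$ we put $y^k_\gamma=x^0$. Proposition~\ref{prop:inner} will verify
this assumption for \eqref{eq:VIP} without a constraint qualification.

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{ass:reg}, $y^k_\gamma\to x_\gamma$ strongly for each fixed
$\gamma$. If $k_j\ge\gamma_j\to\infty$ and $y^{k_j}_{\gamma_j}\weak y$, then
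$y\in S^*$.
\end{lemma}

\begin{proof}
For $z=x_\gamma$ and $w=(x^0-x_\gamma)/\gamma$, the left side of \eqref{eq:reg}
is $\gamma^{-1}\|y^k_\gamma-x_\gamma\|^2$. This gives the first claim. For the
second, pass to the limit in \eqref{eq:reg} and use \eqref{eq:minty}.
\end{proof}

We can now state the conversion. Let $D\ni x^0$ be a countable dense subset of
$\Hi$, listed in a fixed order. Let $B_1,B_2,\dots$ enumerate the balls with
centre in $D$ and positive rational radius. A \emph{verdict} on a ball is a
number in $\{0,1\}$. The correct verdict is $1$ exactly when the ball meets
$S^*$.

\begin{algorithm}[H]
\caption{Weak-to-strong conversion}\label{alg:main}
\textbf{Input:} an anchor $x^0$ and a method $\mathcal M$. Put $\kappa=2K+1$
under (D) or (P), and $\kappa=1$ otherwise. Use Variant~II under (B), and
Variant~I otherwise. For $k=1,2,\dots$, do the following.
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=4.5em]
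\item For $i\le k$, advance the run of $\mathcal M$ on $A_{B_i}$ to its $k$th
iterate. Denote its iterates by $\xi^1,\dots,\xi^k$.

\emph{Variant I.} Give $B_i$ the verdict $1$ if the last coordinate of $\xi^k$
is less than $\kappa/2$, and $0$ otherwise. Under (P), take the majority verdict
of $2k+1$ independent runs.

\emph{Variant II.} Test only balls $B_i=B[x^0,r]$. Put
\[
 M=\bigl\lceil\max\{1,\|\xi^1\|,\dots,\|\xi^k\|\}\bigr\rceil,\qquad
 \gamma_k(r)=\lceil2+2rM\rceil.
\]
Give the verdict $1$ if $\|y^k_{\gamma_k(r)}-x^0\|<r+1/(2M)$, and $0$ otherwise.

All untested balls receive the verdict $1$.
\item For $0\le n\le k$, let $r^k_n$ be the least positive multiple $r$ of
$4^{-n}$ for which $B[x^0,r]$ has verdict $1$.
\item For $0\le n\le k$, choose a candidate $p^k_n$.

\emph{Variant I.} Take the first $p\in D$ such that
$\norm{p-x^0}\le r^k_n+4^{-n}$ and $B[p,4^{-n}]$ has verdict $1$.

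\emph{Variant II.} With $r=r^k_n-4^{-n}$, take $y^k_{\gamma_k(r)}$ if $r>0$, and
$x^0$ if $r=0$.
\item Output $x^k=p^k_n$ for the largest $n\le k$ such that
\[
 \|p^k_i-p^k_{i-1}\|\le16\,r^k_0\,2^{-i}\qquad\text{for all } 1\le i\le n.
\]
\end{enumerate}
\end{algorithm}

Only finitely many verdicts are $0$ at each iteration, so the searches in
Steps~2 and~3 terminate.

\section{Convergence analysis}\label{sec:conv}

\begin{lemma}\label{lem:verdict}
Let $\cP$ be stable. Suppose that $\mathcal M$ has property \textup{(W)},
\textup{(D)} or \textup{(P)}, or that it has property \textup{(B)} and
Assumption~\ref{ass:reg} holds. Then each ball that the corresponding variant
tests has the correct verdict for all large $k$. In Variant~II, $\gamma_k(r)$ is
eventually equal to some $\gamma(r)$, and $\|x_{\gamma(r)}-x^0\|>r$ whenever
$r<\rho$. In the random setting these statements hold almost surely.
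\end{lemma}

\begin{proof}
By Lemma~\ref{lem:switch}, all zeros of $A_B$ have the same last coordinate
$b^*$. It equals $0$ if $B$ meets $S^*$, and $\kappa$ otherwise. Let $b_k$ be
the last coordinate of $\xi^k$. Under (W), $b_k\to b^*$. Under (D),
$\limsup_k|b_k-b^*|\le K<\kappa/2$. In both cases the verdict is eventually
correct.

Under (P), there is $\theta>0$ such that, for large $k$, each run is correct
with probability at least $1/2+\theta$. By Hoeffding's inequality, the majority
is wrong with probability at most $e^{-2\theta^2(2k+1)}$. The Borel--Cantelli
lemma applies.

Under (B), the integer $M$ is eventually constant and is then at least
$\dist(0,\zer A_B)$. Hence $\gamma_k(r)$ is eventually constant, and
$y^k_{\gamma_k(r)}\to x_{\gamma(r)}$ by Lemma~\ref{lem:reg}. If $\rho\le r$,
then $\|x_{\gamma(r)}-x^0\|\le r$ by \eqref{eq:inner}. If $\rho>r$, this norm is
at least $r+1/M$ by Lemma~\ref{lem:switch}(c). The threshold $r+1/(2M)$
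separates the two cases.

Since there are countably many balls, a single null set covers all exceptions in
the random setting.
\end{proof}

\begin{lemma}\label{lem:decode}
If the conclusions of Lemma~\ref{lem:verdict} hold, then Algorithm~\ref{alg:main}
generates a sequence that converges strongly to $\bar x$.
\end{lemma}

\begin{proof}
Let $r_n$ be the least positive multiple of $4^{-n}$ with $r_n\ge\rho$. Then
\[
 \rho\le r_n\le\rho+4^{-n},\qquad r_n\le r_0,\qquad r_0\ge1.
\]
For fixed $n$, finitely many correct verdicts force $r^k_n=r_n$, so this
equality holds for large $k$. We claim that $p^k_n$ converges as $k\to\infty$,
to a point $p_n$ with
\begin{equation}\label{eq:level}
 \norm{p_n-\bar x}\le5r_0\,2^{-n}.
\end{equation}

In Variant~I, let $p_n$ be the first $p\in D$ with
$\norm{p-x^0}\le r_n+4^{-n}$ and $\dist(p,S^*)\le4^{-n}$. Such a point exists,
because any point within $4^{-n}$ of $\bar x$ qualifies. Again finitely many
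correct verdicts force $p^k_n=p_n$. The point $z=P_{S^*}(p_n)$ satisfies
$\norm{z-x^0}\le\rho+3\cdot4^{-n}$. By \eqref{eq:outer},
$\norm{z-\bar x}^2\le15r_0\,4^{-n}$. Adding $\norm{p_n-z}\le4^{-n}$ to the
resulting bound on $\norm{z-\bar x}$ gives \eqref{eq:level}.

In Variant~II, put $r=r_n-4^{-n}$. The limit is $p_n=x^0$ if $r=0$. If $r>0$,
then $r<\rho$ and the limit is $p_n=x_{\gamma(r)}$. In either case,
\eqref{eq:inner} and Lemma~\ref{lem:verdict} give
$\norm{p_n-\bar x}^2\le r_n^2-r^2\le2r_0\,4^{-n}$. This proves the claim.

By \eqref{eq:level}, $\norm{p_i-p_{i-1}}\le15r_0\,2^{-i}$. Fix $m$. For large
$k$, the inequalities in Step~4 hold for all $i\le m$, so the index selected
there is at least $m$. Summing the inequalities between $m$ and that index gives
$\|x^k-p^k_m\|\le16r_0\,2^{-m}$. Therefore
$\limsup_k\|x^k-\bar x\|\le21r_0\,2^{-m}$ for every $m$.
\end{proof}

\begin{theorem}\label{thm:main}
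Let $\cP$ be a stable class of problems with an arbitrary oracle. The following
are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item some method has property \textup{(N)} on $\cP$;
\item some method has property \textup{(W)} on $\cP$;
\item some method has property \textup{(D)} on $\cP$.
\end{enumerate}
In the random setting, they are also equivalent to the existence of a method
with property \textup{(P)}. Under Assumption~\ref{ass:reg}, they are also
equivalent to the existence of a method with property \textup{(B)}.
\end{theorem}

\begin{proof}
Property (N) with $x^0=0$ implies all the others. The converse implications
follow from Lemmas~\ref{lem:verdict} and~\ref{lem:decode}.
\end{proof}

\begin{remark}
Lemma~\ref{lem:switch}(c) explains why boundedness suffices. A bound for the
iterates on a test problem reveals how large the regularisation parameter
$\gamma$ must be. The theorem does not bound the time at which a verdict becomes
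correct, and so it gives no rate.
\end{remark}

If boundedness is dropped, the remaining subsequential guarantees need no
regularity beyond Assumption~\ref{ass:reg}.

\begin{theorem}\label{thm:free}
Under Assumption~\ref{ass:reg}, there is a method such that every weakly
convergent subsequence of its iterates has its limit in $S^*$, and some
subsequence converges strongly to $\bar x$.
\end{theorem}

\begin{proof}
Enumerate the positive rationals as $\tau_1,\tau_2,\dots$. For $i\le n$, let
$k(n,i)$ be the first $k\ge n$, if there is one, with
$\|y^k_n-x^0\|\le\tau_i$. Compute all the points $y^k_n$ in order of increasing
$k$, and output $y^{k(n,i)}_n$ whenever it is found. If $\tau_i>\rho$, then
$k(n,i)$ exists for every $n\ge i$, by Lemma~\ref{lem:reg} and \eqref{eq:inner}.
So there are infinitely many outputs.

Each $n$ contributes at most $n$ outputs. Thus $n\to\infty$ along the output
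sequence, and Lemma~\ref{lem:reg} proves the first assertion.

Fix $\tau_i>\rho$ and put $z^n=y^{k(n,i)}_n$. This sequence is bounded and its
weak cluster points lie in $S^*$. Hence
$\liminf_n\ip{z^n-x^0}{\bar x-x^0}\ge\rho^2$, and consequently
$\limsup_n\norm{z^n-\bar x}^2\le\tau_i^2-\rho^2$. Letting $\tau_i$ decrease to
$\rho$ proves the second assertion.
\end{proof}

\section{Projection-free methods and the Slater condition}\label{sec:pf}

Let $\F$ be a family of convex functions on $\Hi$, each bounded on bounded sets.
Let $\cP(\F)$ consist of the solvable problems \eqref{eq:VIP} on the spaces
$\Hi\times\R^d$, $d\ge0$, in which a constraint $c\in\F$ acts on the first
factor and $T$ is maximal monotone, everywhere defined and bounded on bounded
sets. The operator $A=T+N_C$ is then maximal monotone \cite{Rockafellar}.

A query is a point $y$ and a tolerance $\eta\in(0,1]$. An admissible answer is a
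continuous affine function $\ell$ and a vector $v$ such that
\begin{equation}\label{eq:oracle}
 |\ell(y)-c(y)|\le\eta,\qquad \ell(z)\le c(z)+\eta,\qquad
 \ip{v-w}{y-z}\ge-\eta
\end{equation}
for all $z\in B[y,1/\eta]$ and $w\in T(z)$. These are local versions of the
$\eta$-subdifferential and of the enlargement in \cite{BIS}. A linearisation of
$c$ at $y$ and any $v\in T(y)$ form an admissible answer. Methods in this
section are deterministic and must work for all admissible answers.

The class $\cP(\F)$ is stable. To answer a query to a test problem, extend
$\ell$ and $v$ trivially to the new variables, and add to $v$ the value of
$\nabla h_B$ at the query point.

\subsection{An explicit scheme}

Fix a nondecreasing sequence of penalty parameters $\nu_k\ge k$, and write
$c_+=\max\{c,0\}$.

\begin{algorithm}[H]
\caption{Penalised subgradient scheme for $y^k_\gamma$}\label{alg:inner}
Put $z^0=x^0$ and $\eta=1/(2k^2\nu_k)$. For $j=0,1,\dots$, do the following.
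\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=4.5em]
\item Query $(z^j,\eta)$ to obtain $(\ell_j,v^j)$. Put $g^j=\nabla\ell_j$ if
$\ell_j(z^j)>0$, and $g^j=0$ otherwise.
\item Put $q^j=v^j+\gamma^{-1}(z^j-x^0)+\nu_kg^j$ and
$t_j=k^{-2}/\max\{1,\|q^j\|^2\}$.
\item Put $z^{j+1}=P_{B[x^0,k]}(z^j-t_jq^j)$.
\item If $\sum_{i\le j}t_i\ge k^4$, return
$y^k_\gamma=\sum_{i\le j}t_iz^i\big/\sum_{i\le j}t_i$.
\end{enumerate}
\end{algorithm}

For $z\in C$ and $u\in N_C(z)$, define the \emph{penalty error}
\begin{equation}\label{eq:Delta}
 \Delta(c,z,u;\nu)=\sup_{\norm{y-z}\le1}\bigl\{\ip{u}{y-z}-\nu c_+(y)\bigr\}.
\end{equation}
It is nonnegative and nonincreasing in $\nu$. It tends to $0$ as $\nu\to\infty$,
since near-maximisers have their weak cluster points in $C$. It is unchanged
when free variables are added. Convexity along rays from $z$ gives
\begin{equation}\label{eq:ray}
 \ip{u}{y-z}\le\nu c_+(y)+\Delta(c,z,u;\nu)\bigl(1+\norm{y-z}\bigr)
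 \qquad\forall y.
\end{equation}

\begin{proposition}\label{prop:inner}
Algorithm~\ref{alg:inner} terminates, and its outputs satisfy
Assumption~\ref{ass:reg} on $\cP(\F)$. For $z\in C$, $v\in T(z)$, $u\in N_C(z)$
and $k\ge\norm{z-x^0}$, inequality \eqref{eq:reg} holds with $w=v+u$ and
\[
 \varepsilon_k=3k^{-2}+\Delta(c,z,u;\nu_k).
\]
\end{proposition}

\begin{proof}
Apply \eqref{eq:oracle} at points at unit distance from $z^j$. Since $c$ and $T$
are bounded on bounded sets, $g^j$ and $v^j$ are bounded. Thus $t_j$ is bounded
away from zero, and the loop terminates.

Since $1/\eta\ge2k$, the inequalities \eqref{eq:oracle} apply at $z$. In both
cases of Step~1 they give $\ip{g^j}{z^j-z}\ge c_+(z^j)-2\eta$. Hence
\[
 \ip{q^j}{z^j-z}\ge\varphi(z^j)-3\nu_k\eta,\qquad
 \varphi(y):=\ip{v+\gamma^{-1}(y-x^0)}{y-z}+\nu_kc_+(y).
\]
On the other hand,
\[
 2t_j\ip{q^j}{z^j-z}\le\|z^j-z\|^2-\|z^{j+1}-z\|^2+k^{-2}t_j .
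\]
Sum over $j$ and use the stopping rule and the convexity of $\varphi$. This
gives $\varphi(y^k_\gamma)\le k^{-2}+3\nu_k\eta\le3k^{-2}$. Now apply
\eqref{eq:ray}.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:free} therefore apply in full to $\cP(\F)$,
for every $\F$.

\subsection{The exact constraint qualification}

\begin{assumption}\label{ass:family}
The family $\F$ is an increasing union of subfamilies $\F_m$, each of which is
uniformly bounded on every ball and contains the pointwise limits of its
sequences. If $\dim\Hi=\infty$, then also $c\circ U\in\F$ for every $c\in\F$ and
every surjective linear isometry $U$.
\end{assumption}

Examples are the Lipschitz convex functions, those among them that have a Slater
point, and the bounded nonnegative quadratic forms.

\begin{theorem}\label{thm:cq}
Under Assumption~\ref{ass:family}, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
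\item Some deterministic method has at least one of the properties \textup{(B)},
\textup{(W)}, \textup{(D)}, \textup{(N)} on $\cP(\F)$.
\item There is a nondecreasing sequence $\nu_k\ge k$ such that
\begin{equation}\label{eq:CQ}
 k\,\Delta(c,z,u;\nu_k)\to0\qquad
 \forall c\in\F,\ \forall z\in C,\ \forall u\in N_C(z).
\end{equation}
\item For some such sequence $(\nu_k)$, the points $x^k=y^k_k$ produced by
Algorithm~\ref{alg:inner} have property \textup{(N)} on $\cP(\F)$.
\end{enumerate}
The implication from \textup{(b)} to \textup{(c)} does not need
Assumption~\ref{ass:family}.
\end{theorem}

\begin{proof}
Clearly (c) implies (a). Assume (b), and apply Proposition~\ref{prop:inner} with
$z=\bar x$, $w=0$ and $\gamma=k$. This gives
\[
 \|x^k-\bar x\|^2\le\ip{x^0-\bar x}{x^k-\bar x}
 +k\varepsilon_k\bigl(1+\|x^k-\bar x\|\bigr),\qquad k\varepsilon_k\to0.
\]
So $(x^k)$ is bounded, and its weak cluster points lie in $S^*$ by
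Lemma~\ref{lem:reg}. The inner product therefore has nonpositive upper limit,
which proves (c).

Now assume (a). By Theorem~\ref{thm:main}, there is a deterministic method with
property (N). We run it with anchor $0$ and prove (b) in four steps.

\emph{Step 1: the method recognises normal vectors.} Let $X$ be the set of
triples $p=(c,z,u)$ with $c\in\F$, $c(z)\le0$ and $u\in\Hi$. Let $V\subset X$
consist of those with $u\in N_C(z)$. For $p\in X$, consider the constraint $c$
and the operator
\[
 T_p(x,a,b)=(x-z-u,0,0)+\nabla h_{\{z\}}(x,a,b),\qquad\kappa=1.
\]
This is the test problem, with $B=\{z\}$, of a variational inequality whose only
solution is $P_C(z+u)$. That solution equals $z$ exactly when $p\in V$. By
Lemma~\ref{lem:switch}, the last coordinate of the iterates tends to $0$ if
$p\in V$, and to $1$ otherwise.

\emph{Step 2: a countable cover of $V$ by closed sets.} Write $p_j\to p$ if
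$z_j\to z$, $u_j\to u$, $c_j\to c$ pointwise, and
\begin{equation}\label{eq:mosco}
 \liminf_jc_j(x_j)\ge c(x)\qquad\text{whenever } x_j\weak x.
\end{equation}
We use only answers $(\ell,v)$ from a fixed countable norm-dense set of pairs in
which $\ell$ depends on the $\Hi$-component alone. For a query $(y,\eta)$,
define the error of an answer by
\[
 \frac1\eta\max\Bigl\{|\ell(y)-c(y)|,\ \sup_{B[y,1/\eta]}(\ell-c),\
 \frac{\norm{v-T_p(y)}}{\eta}\Bigr\}.
\]
An answer with error less than $1$ is admissible, and such an answer always
exists. The error is continuous along $p_j\to p$. For the supremum, this follows
from pointwise convergence, \eqref{eq:mosco} and weak compactness of the ball.
For the last term, use $h_{\{z\}}(x,a,b)=h_{\{0\}}(x-z,a,b)$.

A \emph{history} $\pi$ is a finite list of answers. It determines the queries
and the latest iterate. Let $E_\pi(p)$ be the largest error in $\pi$. Call $\pi$
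\emph{negative} if the last coordinate of its latest iterate is at least $1/2$.
Let $V_{\pi,m}$ be the set of $p\in X$ such that $c\in\F_m$,
$\max\{\norm z,\norm u\}\le m$, $E_\pi(p)\le1-1/m$, and $E_{\pi'}(p)\ge1$ for
every negative history $\pi'$ extending $\pi$. There are countably many such
sets, and each is sequentially closed.

If $p\in V_{\pi,m}$, continue $\pi$ with answers of error less than $1$. No
negative history occurs after $\pi$, so $p\in V$. Conversely, suppose that $p$
lies in no $V_{\pi,m}$. Then every history with $E_\pi(p)<1$ has a negative
extension with the same property. Iterating, we obtain an infinite admissible
run with infinitely many negative histories, so $p\notin V$. Hence
$V=\bigcup_{\pi,m}V_{\pi,m}$.

\emph{Step 3: invariance.} If $\dim\Hi<\infty$, put $V_{\pi,m,N}=V_{\pi,m}$ and
go to Step~4. Otherwise, let $(e_l)$ be an orthonormal basis and
$\Hi_N=\operatorname{span}\{e_1,\dots,e_N\}$. Let $G$ be the orthogonal group
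with the strong operator topology, which is a Polish group \cite{Kechris}. Let
$G_N$ be the subgroup that fixes $\Hi_N$ pointwise. The action
$Up=(c\circ U^{-1},Uz,Uu)$ preserves $V$ and $\Delta$. If $U_j\to U$ in $G$,
then $U_jp\to Up$, because $c$ is continuous and weakly lower semicontinuous.
Define
\[
 V_{\pi,m,N}=\{p:Up\in V_{\pi,m}\ \ \forall U\in G_N\}.
\]
Let $p\in V$. The closed sets $\{U:Up\in V_{\pi,m}\}$ cover $G$. By Baire's
theorem, one of them has an interior point $U_0$. For $U\in G_N$ and $x\in\Hi$,
\[
 \norm{UU_0x-U_0x}\le2\dist(U_0x,\Hi_N).
\]
So that set contains $G_NU_0$ for large $N$, which means that
$U_0p\in V_{\pi,m,N}$.

\emph{Step 4: uniformity.} We claim that $\Delta(p;\nu)\to0$ uniformly on each
$V_{\pi,m,N}$. If not, there are $\epsilon>0$, triples $p_j\in V_{\pi,m,N}$ and
points $y_j\in B[z_j,1]$ with
\begin{equation}\label{eq:bad}
 \ip{u_j}{y_j-z_j}\ge\epsilon,\qquad c_j(y_j)\le m/j.
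\end{equation}

Suppose first that $\dim\Hi=\infty$. Fix a dense sequence $(\zeta_i)$ with
$\zeta_i\in\Hi_i$. For each $j$, build an orthonormal basis $(e'_l)$ as follows.
Start with $e_1,\dots,e_N$, and add two vectors so that the span contains $z_j$
and $u_j$. At stage $i=1,2,\dots$, add two more so that the span contains $e_i$
and a subgradient of $c_j$ at $\sum_{l\le i}\ip{\zeta_i}{e_l}e'_l$. Define
$U_j\in G_N$ by $U_je'_l=e_l$, and replace $(p_j,y_j)$ by $(U_jp_j,U_jy_j)$.
Then $p_j\in V_{\pi,m}$, \eqref{eq:bad} still holds, $z_j,u_j\in\Hi_{N+2}$, and
$c_j$ has a subgradient $g_{ij}\in\Hi_{N+2+2i}$ at $\zeta_i$. If
$\dim\Hi<\infty$, take any dense sequence and any subgradients $g_{ij}$.

The functions in $\F_m$ are uniformly Lipschitz on each ball. By a diagonal
argument, we may assume that $c_j\to c\in\F_m$ pointwise, that $y_j\weak y$, and
that $z_j\to z$, $u_j\to u$ and $g_{ij}\to g_i$ in norm for each $i$. If
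$x_j\weak x$, the subgradient inequality gives
\[
 \liminf_jc_j(x_j)\ge c(\zeta_i)+\ip{g_i}{x-\zeta_i}.
\]
Letting $\zeta_i$ tend to $x$ proves \eqref{eq:mosco}. Thus $c(z)\le0$ and
$p_j\to p=(c,z,u)$, so $p\in V_{\pi,m}\subset V$. But \eqref{eq:bad} and
\eqref{eq:mosco} give $c(y)\le0$ and $\ip{u}{y-z}\ge\epsilon$. This contradicts
$u\in N_C(z)$ and proves the claim.

Finally, enumerate the sets $V_{\pi,m,N}$. Choose $\nu_k\ge k$, nondecreasing,
so that $\Delta(\cdot;\nu_k)\le k^{-2}$ on the first $k$ of them. Every $p\in V$
has the same penalty error as a member of one of these sets. This gives
\eqref{eq:CQ}.
\end{proof}

\begin{remark}
Without the restriction $\norm{y-z}\le1$, the supremum in \eqref{eq:Delta}
equals $\nu[(c_+)^*(u/\nu)-\sigma_C(u/\nu)]$, where $\sigma_C$ is the support
function of $C$. This is the quantity on which Attouch and Czarnecki \cite{AC}
impose an integrability condition. Thus \eqref{eq:CQ} is a local condition of
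their type.

Suppose that $\dist(y,C)=O(c_+(y)^\theta)$ on bounded sets for some
$\theta\in(0,1]$. Since $\ip{u}{y-z}\le\norm u\dist(y,C)$, condition
\eqref{eq:CQ} then holds with $\nu_k=2^k$. A Slater point gives $\theta=1$; see
\cite{BI2012,DM}. One schedule therefore covers all these cases, without
knowledge of $\theta$ or of a feasible point.
\end{remark}

\section{Limitations of the principle}\label{sec:limits}

\begin{example}[Boundedness and the second variable are needed]
Let $A=N_{[0,1]}-\theta$ on $\R$, with $\theta\ge0$. Let the oracle return the
terms of an arbitrary sequence $\theta_k\to\theta$. The solution nearest to $0$
is $0$ if $\theta=0$, and $1$ otherwise.

No deterministic method has property (N). Indeed, answer $1/j$ until an iterate
exceeds $1/2$, then answer $0$ until an iterate is below $1/2$, and then
increase $j$. If a phase never ends, the method fails for that constant value of
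$\theta$. Otherwise $\theta_k\to0$ and the iterates oscillate.

Add any number of variables and any known convex function with Lipschitz
gradient. Let $\widehat A$ be the resulting operator, and let $\widehat A_k$ be
the same operator with $\theta_k$ in place of $\theta$. By monotonicity, the
points $y^k_\gamma=(I+\gamma\widehat A_k)^{-1}x^0$ satisfy \eqref{eq:reg} with
$\varepsilon_k=|\theta_k-\theta|$. So Theorem~\ref{thm:free} applies to a stable
class on which (N) is impossible. Boundedness cannot be removed from (W).

Now add only one variable, and assume that $\widehat A$ has a zero. The points
$y^k_k$ lie in $[0,1]\times\R$, and their cluster points are zeros. Suppose that
their second coordinate tends to $\pm\infty$ along a subsequence. Dividing
\eqref{eq:reg} by $\|y^k_k\|$ gives $\ip{w}{(0,\pm1)}\le0$ for every $w$ in the
range of $\widehat A$. By \eqref{eq:minty}, $\zer\widehat A$ then contains a
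half-line in that direction. Hence
$\limsup_k\dist(y^k_k,\zer\widehat A)\le1$. So (D) is attainable for all such
problems with one added variable, although (N) is not.
\end{example}

\begin{example}[The threshold $1/2$ and Assumption~\ref{ass:reg} are needed]
Take the two problems $N_{\{0\}}$ and $N_{\{1\}}$ on $\R$, with an oracle that
does not distinguish them. Close this class under \eqref{eq:test}, letting the
oracle disclose the balls and constants used. Every problem in the resulting
stable class is known up to one binary choice. Alternating between solutions of
the two possibilities gives (B). Choosing between them by a fair coin gives an
exact solution with probability at least $1/2$. Property (N) is impossible.
\end{example}

\begin{example}[Quadratic constraints]
On $\ell^2$, let $c(x)=\sum_jx_j^2/j$, so that $C=\{0\}$. Given $(\nu_k)$,
choose distinct indices $j_k\ge k^2\nu_k$ and put $u=\sum_kk^{-3/4}e_{j_k}$.
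Taking $y=e_{j_k}$ in \eqref{eq:Delta} gives
$\Delta(c,0,u;\nu_k)\ge k^{-3/4}-k^{-2}$, so \eqref{eq:CQ} fails. By
Theorem~\ref{thm:cq}, if $\F$ consists of all bounded nonnegative quadratic
forms, no deterministic method has even property (B) or (D) on $\cP(\F)$.

For $\F=\{c\}$, in contrast, the feasible set is known. A method may replace $c$
by the norm, which satisfies \eqref{eq:CQ}, and so attain (N). Thus invariance
cannot be omitted from Assumption~\ref{ass:family}.
\end{example}

\section{Positioning with respect to the closest results}\label{sec:pos}

Table~\ref{tab:comparison} lists what the main routes to strong convergence
require. Where valid cuts or accurate resolvents are available, the established
constructions are much cheaper than Algorithm~\ref{alg:main}, which maintains a
growing number of runs.

\begin{table}[H]
\centering\small
\caption{Routes to strong convergence to the nearest solution.}
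\label{tab:comparison}
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}p{3.8cm}
>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
Construction & What is required & Problems that are processed\\
\midrule
Haugazeau anchoring \cite{Haugazeau,SolodovSvaiter,BC2001}
& Half-spaces containing $S^*$ & The original problem\\
\addlinespace
Halpern iteration \cite{Halpern}
& A nonexpansive map with fixed-point set $S^*$ & The original problem\\
\addlinespace
Tikhonov regularisation \cite{Browder,Bruck}
& Control of the error in the regularised problems & Strongly monotone
perturbations\\
\addlinespace
FSPA \cite{DM}
& A Slater point and a quantified Minty oracle & The original problem\\
\addlinespace
Algorithm~\ref{alg:main}
& Any method with (W), (D) or (P); or (B) with Assumption~\ref{ass:reg}
& Smooth perturbations with two more variables\\
\bottomrule
\end{tabularx}
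\end{table}

Conditions of Attouch--Czarnecki type are well known as sufficient conditions
for penalty and bilevel methods; see \cite{AC,ACP} and the recent paper
\cite{BCH}. The passage from (b) to (c) in Theorem~\ref{thm:cq} is in that
tradition. The contribution of that theorem is the converse, which covers every
deterministic method in the model, including those that only guarantee (B).

Several tools are borrowed. The discontinuity of $b^2/a$ at the origin is a
classical example in convex analysis \cite[Section~10]{RockafellarBook}. Step~4
of Algorithm~\ref{alg:main} follows the usual proof that uniform limits preserve
the first Baire class. The relation between that class and the regularisation of
ill-posed problems goes back to Vinokurov \cite{Vinokurov}, and Neumann
\cite{Neumann} studies the computability of fixed points of nonexpansive maps.
In the proof of Theorem~\ref{thm:cq}, Step~2 is the locking-sequence argument of
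Blum and Blum \cite{Blum}, Step~3 is a Vaught-transform argument \cite{Kechris},
and the rotations in Step~4 follow the resisting oracles of Nemirovski and Yudin
\cite{NY}. To our knowledge, the switch \eqref{eq:switch} and the resulting
equivalences in Theorem~\ref{thm:main} are new.

\section{Conclusion}

On stable classes of monotone problems in separable Hilbert spaces, weak
convergence, approximation within a fixed distance, and strong convergence to
the nearest solution are attainable together or not at all. When
Assumption~\ref{ass:reg} holds, subsequential convergence is always attainable,
and adding boundedness to it already makes the strongest guarantee attainable.
For the projection-free model and families of Section~\ref{sec:pf}, the exact
requirement is the common penalty rate \eqref{eq:CQ}.

The test problems have unbounded solution sets, so the given method must be
valid for such problems. It remains open whether a weakly convergent method that
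is valid only for bounded solution sets can always be converted. Another open
question is whether the conversion can be carried out with a bounded number of
simultaneous runs.

\end{document}
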